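# SHORT CONVERGENCE PROOFS FOR TWO RELAXATION METHODS FOR MATHEMATICAL PROGRAMS WITH COMPLEMENTARITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hoheisel, Kanzow, and Schwartz proved that, as the relaxation parameter tends to zero, limits of stationary points of the Scholtes relaxation are C-stationary if they satisfy MPEC-MFCQ, and limits of stationary points of the relaxation by Kadrani et al. are M-stationary if they satisfy MPEC-CPLD. We give short, self-contained proofs of both theorems under the original assumptions. In each case, the relaxed KKT points solve a closed, homogeneous system that turns into the desired stationarity condition in the limit. For the Scholtes relaxation, two algebraic identities replace the entire analysis of active index sets.

**Key Words:** Mathematical programs with complementarity constraints, Relaxation method, C-stationarity, M-stationarity, Constraint qualification

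**Mathematics Subject Classification:** 65K05, 90C30, 90C33

## 1 Introduction

Let $f,g_i,h_i,G_i,H_i:\mathbb R^n\to\mathbb R$ be continuously differentiable. This note concerns the mathematical program with complementarity (or equilibrium) constraints, abbreviated MPEC,

$$
\begin{aligned}
\min f(x)\quad\text{s.t.}\quad & g_i(x)\le 0 && \forall i=1,\dots,m,\\
& h_i(x)=0 && \forall i=1,\dots,p,\\
& G_i(x)\ge0,\ H_i(x)\ge0,\ G_i(x)H_i(x)=0 && \forall i=1,\dots,l.
\end{aligned}
\tag{1}
$$

A relaxation method approximates (1) by nonlinear programs depending on a parameter $t>0$ and computes stationary points of these programs as $t\downarrow0$. One then asks in which sense a limit of such points is stationary for (1).

For their respective schemes, Scholtes [8] and Kadrani et al. [4] answered this question under MPEC-LICQ. Hoheisel, Kanzow, and Schwartz weakened this assumption in the two convergence theorems proved in [3]. They showed that the limit is

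- C-stationary for the scheme by Scholtes, if it satisfies MPEC-MFCQ [3, Theorem 3.1];
- M-stationary for the scheme by Kadrani et al., if it satisfies MPEC-CPLD [3, Theorem 3.5].

Subsequently, Kanzow and Schwartz [5] studied inexact solutions of the relaxed problems. Ramos [7] and Andreani et al. [1] developed sequential optimality conditions for MPECs. In that approach, one first verifies an approximate stationarity condition and then shows that a constraint qualification upgrades it to an exact one.

Our aim is to prove both theorems from [3] directly. The main observation concerns the multipliers $\gamma_i,\nu_i$ of $G_i,H_i$. Stationarity for (1) requires $\gamma_iG_i=0$ and $\nu_iH_i=0$, and the KKT points of the Scholtes relaxation generally violate both equations. On the feasible set of (1), however, the two equations are equivalent to the single equation

$$\gamma_iG_i=\nu_iH_i,$$

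and this one holds *exactly* at every KKT point of every Scholtes relaxation. Hence there are no error terms to control.

We are not aware of an earlier proof based on this observation. The other ingredients are known. Collecting the coefficients of $\nabla G_i$ and $\nabla H_i$ into new multipliers is standard, see [8, 4, 3]. Stationarity systems without index sets were developed for numerical purposes by Guo, Lin, and Ye [2]. Normalizing the multipliers together with the coefficient of $\nabla f$ is the classical Fritz John device. For the second theorem, we also use Carathéodory's reduction to linearly independent gradients, which is the usual way to exploit conditions like CPLD, cf. [6, 9, 3]. We prove this reduction where it is needed.

Section 2 contains the definitions, Section 3 the proofs, and Section 4 some final remarks. Gradients are column vectors, and $\operatorname{supp}(w)$ is the set of indices of the nonzero components of $w$.

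## 2 Preliminaries

### 2.1 Standard Nonlinear Programs

A feasible point $x$ of the program $\min f(x)$ s.t. $g(x)\le0$, $h(x)=0$ is *stationary* if there are multipliers $\lambda,\mu$ satisfying the KKT conditions

$$\nabla f(x)+\sum_i\lambda_i\nabla g_i(x)+\sum_i\mu_i\nabla h_i(x)=0,\qquad \lambda\ge0,\qquad \lambda_ig_i(x)=0\quad\forall i.$$

A family of gradients of active constraints is *positive-linearly dependent* if some nontrivial linear combination of them, with nonnegative coefficients for the inequality constraints, vanishes. The point $x$ satisfies the

- *Mangasarian–Fromovitz constraint qualification* (MFCQ) if the active gradients at $x$ are not positive-linearly dependent;
- *constant positive linear dependence condition* (CPLD) [6] if each family of active gradients that is positive-linearly dependent at $x$ is linearly dependent at all points near $x$.

MFCQ is stated here in its familiar dual form, which is equivalent to the primal form by Motzkin's theorem of the alternative.

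### 2.2 Stationarity and Constraint Qualifications for MPECs

We write multipliers for (1) as $w=(\lambda,\mu,\gamma,\nu)\in\mathbb R^m\times\mathbb R^p\times\mathbb R^l\times\mathbb R^l$ and define the matrix $A(x)$ by

$$A(x)w:=\sum_{i=1}^m\lambda_i\nabla g_i(x)+\sum_{i=1}^p\mu_i\nabla h_i(x)-\sum_{i=1}^l\gamma_i\nabla G_i(x)-\sum_{i=1}^l\nu_i\nabla H_i(x).$$

Let $x^*$ be feasible for (1). We call $w$ *admissible* at $x^*$ if

$$\lambda\ge0,\qquad \lambda_ig_i(x^*)=0,\qquad \gamma_iG_i(x^*)=0,\qquad \nu_iH_i(x^*)=0\qquad\forall i.$$

**Definition 2.1** *Suppose that $\nabla f(x^*)+A(x^*)w=0$ for an admissible $w$. Then $x^*$ is*

*(a) C-stationary if $w$ can be chosen such that $\gamma_i\nu_i\ge0$ whenever $G_i(x^*)=H_i(x^*)=0$;*

*(b) M-stationary if $w$ can be chosen such that $\gamma_i,\nu_i>0$ or $\gamma_i\nu_i=0$ whenever $G_i(x^*)=H_i(x^*)=0$.*

The *tightened program* at $x^*$ arises from (1) by deleting the product constraints and turning those of the constraints $G_i\ge0$, $H_i\ge0$ that are active at $x^*$ into equations. MPEC-MFCQ and MPEC-CPLD are, by definition, MFCQ and CPLD for this program.

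Call $w$ *abnormal* if it is admissible, nonzero, and satisfies $A(x^*)w=0$. A family of active gradients of the tightened program is positive-linearly dependent precisely when its index set contains the support of an abnormal $w$. The two definitions therefore read as follows:

- **MPEC-MFCQ** holds at $x^*$ if there is no abnormal $w$.
- **MPEC-CPLD** holds at $x^*$ if, for each abnormal $w$, the columns of $A(x)$ indexed by $\operatorname{supp}(w)$ are linearly dependent for all $x$ near $x^*$.

## 3 Convergence of the Relaxation Schemes

Both proofs use the following conditions on a triple $(x,\sigma,w)$ with $\sigma\ge0$:

$$\sigma\nabla f(x)+A(x)w=0,\qquad \lambda\ge0,\qquad \lambda_ig_i(x)=0\quad\forall i=1,\dots,m. \tag{2}$$

For each scheme, we supplement (2) by suitable conditions on $\gamma$ and $\nu$.

### 3.1 The Scheme by Scholtes

The relaxed problem $R^S(t)$ from [8] is

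$$
\begin{aligned}
\min f(x)\quad\text{s.t.}\quad & g(x)\le0,\quad h(x)=0,\\
& G_i(x)\ge0,\quad H_i(x)\ge0,\quad G_i(x)H_i(x)\le t\qquad\forall i=1,\dots,l.
\end{aligned}
$$

**Theorem 3.1** ([3, Theorem 3.1]) *Suppose that $t_k\downarrow0$, that $x^k$ is stationary for $R^S(t_k)$, and that $x^k\to x^*$. If $x^*$ satisfies MPEC-MFCQ, then it is C-stationary for* (1).

**Proof.** By continuity, $x^*$ is feasible for (1). Fix $k$, and omit the argument $x^k$. Let $\lambda,\mu,\alpha,\beta,\delta$ be KKT multipliers of the five groups of constraints of $R^S(t_k)$, in the order listed. Define $w^k:=(\lambda,\mu,\gamma,\nu)$ by

$$\gamma_i:=\alpha_i-\delta_iH_i,\qquad \nu_i:=\beta_i-\delta_iG_i. \tag{3}$$

By the KKT conditions, $(x^k,1,w^k)$ satisfies (2). Since $\alpha_iG_i=\beta_iH_i=0$, multiplying out gives

$$\gamma_iG_i=-\delta_iG_iH_i=\nu_iH_i,\qquad \gamma_i\nu_i=\alpha_i\beta_i+\delta_i^2G_iH_i. \tag{4}$$

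As $\alpha_i,\beta_i,G_i,H_i\ge0$, the triple $(x^k,1,w^k)$ therefore also satisfies

$$\gamma_iG_i(x)=\nu_iH_i(x),\qquad \gamma_i\nu_i\ge0\qquad\forall i=1,\dots,l. \tag{5}$$

Let $(\sigma,w)$ be an accumulation point of the unit vectors $(1,w^k)/\|(1,w^k)\|$. Conditions (2) and (5) are preserved under positive scaling of $(\sigma,w)$ and under limits, so they hold at $(x^*,\sigma,w)$. Since $G_i(x^*)H_i(x^*)=0$, one side of the equation in (5) vanishes, and hence both do. Thus $w$ is admissible.

If $\sigma=0$, then $\|w\|=1$ and $w$ is abnormal, contrary to MPEC-MFCQ. So $\sigma>0$, and $x^*$ is C-stationary with multiplier $w/\sigma$. □

For comparison, the proof in [3] defines its multipliers piecewise, according to the active sets at $x^k$ and $x^*$. This leaves two remainder sums, whose coefficients have to be included in the normalization and then removed by a separate argument. A second limit process and a sign argument by contradiction follow. The identities (4) make all of these steps unnecessary.

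The same identities show that the relaxed problems inherit MFCQ, which is [3, Theorem 3.2]. This result is not needed for the convergence theorems.

**Theorem 3.2** *If a feasible point $x^*$ of* (1) *satisfies MPEC-MFCQ, then it has a neighborhood $N$ such that, for every $t>0$, MFCQ holds at all feasible points of $R^S(t)$ in $N$.*

**Proof.** Otherwise, there are $t_k>0$ and feasible points $x^k\to x^*$ of $R^S(t_k)$ at which the KKT conditions, with $\nabla f$ replaced by $0$, have a nonzero solution $(\lambda,\mu,\alpha,\beta,\delta)$. Define $w^k$ by (3). Then $(x^k,0,w^k)$ satisfies (2) and (5).

If $w^k=0$, then (4) gives $\delta_it_k=\delta_iG_iH_i=0$ for all $i$. Hence $\delta=0$, and $\alpha=\beta=0$ by (3), a contradiction. So $w^k\ne0$. As in the preceding proof, an accumulation point of $w^k/\|w^k\|$ is abnormal, contrary to MPEC-MFCQ. □

### 3.2 The Scheme by Kadrani et al.

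The relaxed problem $R^{KDB}(t)$ from [4] is

$$
\begin{aligned}
\min f(x)\quad\text{s.t.}\quad & g(x)\le0,\quad h(x)=0,\\
& G_i(x)\ge-t,\quad H_i(x)\ge-t,\quad (G_i(x)-t)(H_i(x)-t)\le0\qquad\forall i=1,\dots,l.
\end{aligned}
$$

The sign condition of M-stationarity says that $(\gamma_i,\nu_i)$ lies in the closed cone

$$M:=\mathbb R^2_+\cup\{(a,b)\in\mathbb R^2\mid ab=0\}.$$

**Theorem 3.3** ([3, Theorem 3.5]) *Suppose that $t_k\downarrow0$, that $x^k$ is stationary for $R^{KDB}(t_k)$, and that $x^k\to x^*$. If $x^*$ satisfies MPEC-CPLD, then it is M-stationary for* (1).

**Proof.** By continuity, $x^*$ is feasible for (1). Fix $k$, write $t=t_k$, and omit the argument $x^k$. Let $\lambda,\mu,\alpha,\beta,\delta$ be KKT multipliers, so that $\alpha,\beta,\delta\ge0$ and

$$\alpha_i(G_i+t)=\beta_i(H_i+t)=\delta_i(G_i-t)(H_i-t)=0. \tag{6}$$

Put $\gamma_i:=\alpha_i-\delta_i(H_i-t)$ and $\nu_i:=\beta_i-\delta_i(G_i-t)$. For $x=x^k$ and $\sigma=1$, the vector $(\lambda,\mu,\gamma,\nu)$ then satisfies (2) and

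$$\gamma_i\big(G_i(x)^2-t^2\big)=\nu_i\big(H_i(x)^2-t^2\big)=0,\qquad(\gamma_i,\nu_i)\in M\qquad\forall i=1,\dots,l. \tag{7}$$

Indeed, the equations follow from (6) by multiplying out. If $\gamma_i<0$, then $\delta_i>0$ and $H_i>t$, so (6) gives $\beta_i=0$ and $G_i=t$, whence $\nu_i=0$. Symmetrically, $\nu_i<0$ implies $\gamma_i=0$. Thus $(\gamma_i,\nu_i)\in M$.

Among all solutions of (2) and (7) with $(x,t,\sigma)=(x^k,t_k,1)$, let $w^k$ have the fewest nonzero components. Then the columns of $A(x^k)$ indexed by $\operatorname{supp}(w^k)$ are linearly independent. Otherwise, take $u\neq0$ with $A(x^k)u=0$ and $\operatorname{supp}(u)\subseteq\operatorname{supp}(w^k)$. Multiply $u$ by a nonzero scalar so that the largest of the ratios $u_j/w^k_j$, $j\in\operatorname{supp}(w^k)$, equals $1$. Each component of $w^k-u$ is then a nonnegative multiple of the corresponding component of $w^k$. Hence $w^k-u$ is another solution, and it has smaller support, a contradiction.

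Pass to a subsequence along which $(1,w^k)/\|(1,w^k)\|\to(\sigma,w)$. Then $(x^*,\sigma,w)$ satisfies (2) and (7) with $t=0$, so $w$ is admissible. Moreover, $\operatorname{supp}(w)\subseteq\operatorname{supp}(w^k)$ for large $k$.

If $\sigma=0$, then $w$ is abnormal. By MPEC-CPLD, the columns of $A(x^k)$ indexed by $\operatorname{supp}(w)$ are then linearly dependent for large $k$, contradicting the independence just proved. So $\sigma>0$, and $x^*$ is M-stationary with multiplier $w/\sigma$. □

Here MPEC-CPLD enters in the same way as in [3]. The simplification comes from imposing the closed system (7) before reducing the support, so that the sign condition automatically survives both the reduction and the limit. The proof in [3] instead tracks the supports of four multiplier sequences through two limit processes and ends with four cases. It also omits $g$ and $h$ and quotes the reduction from [9], whereas the argument above includes both.

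## 4 Final Remarks

The two systems indicate why the proofs call for different constraint qualifications. System (7) is preserved when individual multipliers are scaled by nonnegative factors. This permits the support reduction, and hence the use of MPEC-CPLD. System (5) couples $\gamma_i$ with $\nu_i$, so the same reduction does not apply. We make no claim that MPEC-MFCQ is necessary in Theorem 3.1.

Finally, the identities (4) use neither the sign of $\delta_i$ nor its complementary slackness condition. The proof of Theorem 3.1 therefore also applies if the constraints $G_iH_i\le t_k$ are replaced by $G_iH_i=t_k$. It applies as well if they are replaced by a penalty term $\rho_k\sum_iG_iH_i$ in the objective, with $\delta_i:=\rho_k$. In both cases, a limit of stationary points is C-stationary provided that it is feasible for (1) and satisfies MPEC-MFCQ.
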